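# The Speed of Individual Fairness for Social Media Influencers under Count-Based Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quality-based model of social media, $m$ users receive recommendations in rounds, and each follows a content creator (CC) only if it beats all their current followees. Ionescu, Pagan and Hannák compared three recommender systems in this model and observed that fairness for the best CCs came at the expense of speed. We ask how much of this expense is unavoidable. We consider all *count-based* systems: these see only the history of follower counts, and in each round they give all users independent draws from one distribution. Suppose there are $n$ CCs, $m\ge n\lceil\log_2n\rceil^{12}$, and $k\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$. We prove that the optimal number of rounds for ex-post fairness to the best $k$ CCs is
$$1+\frac{k}{m^{1/3}}+\frac{k^2}{m},$$
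up to powers of $\log n$. The lower bound allows ties in follower counts, while the upper bound reaches an absorbing state with the best $k$ in strict order. Fairness to *all* CCs behaves differently. If $m/n^3\to0$, every count-based system fails with probability tending to one, however long it runs. If $m/n^3\to\infty$, polylogarithmically many rounds suffice.

## 1 Introduction

Followers determine the visibility and income of content creators (CCs), and recommender systems (RSs) largely determine who gets followed. A platform may therefore want better CCs to have more followers. It also wants this to happen soon, since a ranking that is corrected only in the distant future is of little use to the CCs concerned.

Ionescu, Pagan and Hannák [1] studied both goals in the network formation model of [2]. They showed that always recommending a most followed CC (ExtremePA) stabilizes the network almost at once, but with many users the winner is essentially random. Uniform random (UR) and preferential attachment (PA) recommendations eventually put the best CC first, but they take much longer. The authors concluded that exploration exchanges speed for fairness to the best CCs.

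A comparison of three RSs leaves open whether this exchange is necessary. Another RS with the same information might be both fast and fair. We therefore ask: *how many rounds does the best RS of this kind need to be fair to the top $k$ CCs?* This is not an ordinary sorting problem. The RS can test a CC only by recommending it. Each test changes the counts that are to be sorted, and each user who follows a good CC is permanently lost to all worse ones.

Our contributions are as follows, for $n$ CCs and $m$ users.

- (a) For $m\ge n$, no count-based RS is likely to be fair to the top $k$ CCs in fewer than $(1+k/m^{1/3}+k^2/m)/\mathrm{polylog}\,n$ rounds, even when ties are accepted (Theorem 1).
- (b) For $m\ge n\lceil\log_2n\rceil^{12}$ and $k\le(1-\varepsilon)n$, an explicit RS matches this bound up to logarithmic factors (Theorem 2).
- (c) The worst CCs cannot simply be included in (b). For count-based RSs, fairness to everyone has a threshold at $m\asymp n^3$, which no amount of time can overcome (Theorems 3 and 4).

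## 2 Related Work

**Networks.** The model is due to Pagan et al. [2], who found that expected follower counts obey Zipf's law. Xu et al. [3] compare the inequality created by quality-based and popularity-based attachment. The alignment of popularity with quality has also been studied in models of cultural markets [4].

**Fairness.** We use the ex-post notion of [1]. The follow-up [5] considers a family of RSs indexed by a popularity exponent, including negative exponents. All of these RSs are count-based. The closest positive result is by Jaoua et al. [6]. They divide the users into $n(n-1)$ equal groups and show each group its own ordered pair of CCs, which gives a fair network after two rounds. This needs at least $n(n-1)$ users and coordination of individual recommendations, so it is not count-based. Our lower bounds show that no count-based RS can reproduce it. Our upper bound works with nearly linearly many users. We know of no earlier bound on the time to fairness that applies to all adaptive count-based RSs.

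**Ranking.** Trade-offs between rounds and comparisons are known for top-$k$ sorting [7], as are sample bounds for ranking by noisy scores [8]. There, a query changes neither the later queries nor the quantity being ranked. Our RS borrows its recursion from quicksort and its shrinking window from selection algorithms [9]. It approaches its targets from below, as in parallel load balancing [10]. Poisson approximation in relative entropy, which we use for the lower bound, is developed in [11].

## 3 Model

The CCs are $CC_1,\dots,CC_n$, from best to worst, and we identify a CC with its rank. Initially nobody follows anybody. In each round $t\ge1$, every user is recommended one CC and follows it if and only if it is strictly better than all their followees. Let $a_j(t)$ be the number of followers of $CC_j$ after round $t$, and let $X_j(t)=a_j(t)-a_j(t-1)$ be its *gain*.

### 3.1 Recommendation Function

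The RS knows $n$ and $m$, but it knows the CCs only by *labels*, which are a uniformly random permutation of the ranks. It is **count-based** if in each round it (a) chooses a distribution on labels, using all past follower counts and its own randomness, and (b) gives each user an independent draw from that distribution. We place no limit on memory or computation. UR, PA and ExtremePA are count-based. From now on, RS means count-based RS unless stated otherwise.

Let $p_j(t)$ be the probability given to $CC_j$ in round $t$. For $0\le j\le n$, put
$$r_j(t)=\sum_{i>j}p_i(t),\qquad s_j(t)=\prod_{\tau\le t}r_j(\tau).$$
A user is *open* to $CC_j$ if all their recommendations so far were worse than $CC_j$. These are exactly the users who would newly follow $CC_j$. If $S_j(t)$ counts them after round $t$, then, given the past,
$$X_j(t)\sim\mathrm{Bin}\big(S_j(t-1),\,p_j(t)\big).$$

For an interval of ranks $B=(x,y]$, write $p_B=\sum_{j\in B}p_j$. The *hazard* of $B$ is $h_B(t)=\ln(s_x(t)/s_y(t))$, taken to be infinite if $s_y(t)=0$. Since $r_y\le r_xe^{-p_B}$, the hazard is nondecreasing in $t$ and
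$$h_B(t)\ge\sum_{\tau\le t}p_B(\tau).\tag{1}$$

### 3.2 Metrics of Interest

As in [1], a network is *$CC_i$-fair* if fewer than $i$ CCs have more followers than $CC_i$. We call it **top-$k$ fair** if it is $CC_i$-fair for all $i\le k$. By induction on $i$, this is equivalent to
$$a_1\ge a_2\ge\dots\ge a_k\ge\max_{j>k}a_j .$$
It is *strictly* top-$k$ fair if these inequalities are strict. *Fair* means top-$n$ fair. A network in which everybody follows $CC_1$ is absorbing under every RS.

The **time to fairness** $T^*(n,m,k)$ is the least $T\ge1$ such that some RS gives a top-$k$ fair network at time $T$ with probability at least $1/2$. We write
$$L=\lceil\log_2n\rceil,\qquad \Phi=1+\frac{k}{m^{1/3}}+\frac{k^2}{m}.$$
Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that may change from line to line. "W.h.p." means with probability tending to $1$ as $n\to\infty$, uniformly over the stated parameters and RSs.

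## 4 Results

Subsection 4.1 collects properties shared by all RSs. Subsections 4.2 and 4.3 bound the time to fairness from below and from above. Subsection 4.4 treats fairness to all CCs.

### 4.1 Open Users and Ties

*Summary.* Lemma 1 shows that the process stays close to its predicted values under any adaptive RS. Lemma 2 shows that a large exact tie can only form slowly.

*Take-away.* Since ties count as fair, an RS might try to equalize follower counts instead of learning the ranking. Lemma 2 is what rules out this shortcut.

**Lemma 1.** *Let $m\le n^4$. With probability $1-O(n^{-10})$, the following hold for all $j$, all intervals $B$ and all $t\le n^2$.*

*(a) $|S_j(t)-ms_j(t)|\le C(\sqrt{ms_j(t)L}+L)$, and $S_j(t)\ge1$ implies $s_j(t)\ge n^{-15}$.*

*(b) $|X_j(t)-\mu|\le C(\sqrt{\mu L}+L)$, where $\mu=mp_j(t)s_j(t-1)$.*

*(c) $\sum_{j\in B}a_j(t)\le2mh_B(t)+CL$.*

*Proof.* Fix $j$, and give the users independent uniform variables $\xi_u\in(0,1)$. In round $t$, give a user open to $CC_j$ a draw conditioned on rank $>j$ if $\xi_u<s_j(t)$, and a draw conditioned on rank $\le j$ otherwise. All other users get unconditioned draws. Given the past, the variables of the open users are independent and uniform on $(0,s_j(t-1))$. So this construction generates the correct process, and
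$$S_j(t)=|\{u:\xi_u<s_j(t)\}|.$$
Chernoff bounds at the points $0,1/m,\dots,1$, together with monotonicity, control this count at all thresholds at once. Also $\mathbb P(\min_u\xi_u<n^{-15})\le n^{-11}$. A union bound over $j$ gives (a).

Part (b) follows from (a) and a conditional Chernoff bound.

For (c), let $R(t)$ count the recommendations of members of $B$ up to time $t$. Then $\exp(R(t)-2m\sum_{\tau\le t}p_B(\tau))$ is a supermartingale. Apply the maximal inequality, a union bound over $B$, and (1). ∎

**Lemma 2.** *Let $m\le n^4$. W.h.p. the following holds for every interval $I$ and all $0\le t\le t'\le n$ with $t'-t\le|I|/L^2$. If all CCs in $I$ have the same number $v$ of followers at time $t'$, then more than half of them already had $v$ followers at time $t$.*

*Proof.* Fix $I,v,t,t'$. We may assume $t<t'$, so $|I|\ge L^2$.

Consider a round in $(t,t']$ and a CC in $I$ that starts it $D\ge1$ followers short of $v$. Its gain is $X\sim\mathrm{Bin}(S,p)$. Put
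$$\alpha=\mathbb P(X=D),\qquad\beta=\mathbb P(X>D),\qquad\gamma=\alpha+\beta.$$
Markov's inequality gives $\alpha\le Sp/D$. If $S<2D$, then $\alpha\le2p$. If $S\ge2D$ and $p<1$, then
$$\beta\ge\alpha\,\frac{(S-D)p}{(D+1)(1-p)}\ge\alpha\,\frac{Sp}{4D}\ge\frac{\alpha^2}4 .$$
If $S\ge 2D$ and $p=1$, then $\alpha=0$. So in all cases $\gamma\le2p+3\sqrt\beta$.

Given the past, the gains of different CCs are negatively associated, because they count disjoint outcomes of independent draws [12]. Thus, for nonnegative functions of distinct gains that are all nondecreasing or all nonincreasing, the expected product is at most the product of the expectations.

Let $Z$ count the CCs in $I$ that have moved from below $v$ to at least $v$ since time $t$. With sums over the rounds since $t$ and the CCs still below $v$, negative association shows that
$$\mathbf 1\{\text{none has jumped past }v\}\exp\Big(\sum\beta\Big)\qquad\text{and}\qquad\exp\Big(Z-2\sum\gamma\Big)$$
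are supermartingales. Except with probability $2e^{-9L}$, both are at most $e^{9L}$ at time $t'$.

If all counts in $I$ equal $v$ at time $t'$, then nobody jumped past $v$, so $\sum\beta\le9L$. By Cauchy–Schwarz,
$$Z\le4(t'-t)+6\sqrt{9L|I|(t'-t)}+9L<|I|/2 .$$
There are $O(n^8)$ choices of $I,v,t,t'$, so a union bound finishes the proof. ∎

### 4.2 A Lower Bound on the Time to Fairness

*Summary.* Lemma 3 compares one round with independent Poisson observations. Lemma 4 deduces that very few intervals of hazard at most $m^{-1/3}$ can be even roughly sorted. Theorem 1 combines this with Lemma 2.

*Take-away.* The exponent $1/3$ has a simple intuition. Suppose a fraction $h$ of the users is shown a group of adjacent CCs. The order within the group matters only to the roughly $mh^2$ users who see it twice. This signal competes with noise of size $\sqrt{mh}$, so the RS needs $mh^3\gtrsim1$. Exposure on this scale closes users to all worse CCs, so only about $m^{1/3}$ groups can be handled at a time.

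We write $\mathrm{KL}$ for relative entropy, and set $\delta(x,y)=x\ln(x/y)-x+y\le(x-y)^2/y$. If a law $P$ on $\mathbb N^n$ has means $\lambda_j$, direct expansion gives
$$\mathrm{KL}\big(P\,\|\otimes_j\mathrm{Poi}(\lambda_j')\big)=\mathrm{KL}\big(P\,\|\otimes_j\mathrm{Poi}(\lambda_j)\big)+\sum_j\delta(\lambda_j,\lambda_j').\tag{2}$$

**Lemma 3.** *Given the ranking and the full past, the law $P$ of the gains in one round satisfies*
$$\mathrm{KL}\big(P\,\|\otimes_j\mathrm{Poi}(p_jS_j)\big)\le2+2\ln(m+1),$$
*where $S_j$ is evaluated at the start of the round.*

*Proof.* Let $G(x,y)=\int_x^y\ln(1+1/u)\,du$. We first show that
$$\mathrm{KL}\big(\mathrm{Bin}(Y,q)\,\|\,\mathrm{Poi}(qY)\big)\le G((1-q)Y,Y).\tag{3}$$
With $Z=Y-X$, the likelihood ratio at $X$ is $(Y!/Z!)\,Y^{-X}(1-q)^Ze^{qY}$. We have $\ln(Y!/Z!)\le\int_Z^Y\ln(1+u)\,du$, which is concave in $Z$, and $\mathbb EZ=(1-q)Y$. The logarithm of the remaining factors has expectation $-\int_{(1-q)Y}^Y\ln u\,du$. Jensen's inequality gives (3).

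The right side of (3) equals $\int_0^1\ln\frac{Y+u}{(1-q)Y+u}\,du$, so it is nondecreasing and concave in $Y$.

Now reveal the users who are recommended $CC_1$, then those who are recommended $CC_2$, and so on. Skip the CCs with $p_j=0$. At step $j$, the gain is $\mathrm{Bin}(Y,q)$, where $q=p_j/r_{j-1}$ and $Y$ counts the unrevealed users open to $CC_j$. The variable $Y$ is binomial with mean $\mu=S_jr_{j-1}\le mr_{j-1}$. By the chain rule, convexity, (2) and (3), step $j$ contributes at most
$$\mathbb E\,G((1-q)Y,Y)+q\,\mathbb E\,\delta(Y,\mu).$$

By concavity and monotonicity, the first term is at most $G(mr_j,mr_{j-1})$. For the second, Jensen's inequality under the size-biased law gives
$$\mathbb E\,Y\ln(Y/\mu)\le\mu\ln(\mathbb EY^2/\mu^2)\le\mu\ln(1+1/\mu).$$
The last expression increases with $\mu$. So the second term is at most $mp_j\ln(1+1/(mr_{j-1}))\le G(mr_j,mr_{j-1})$.

Summing over $j$ gives at most $2G(0,m)\le2+2\ln(m+1)$. ∎

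Let $b\ge L^2$ be a power of two. An interval of $4b$ ranks is *separated* at time $t$ if none of its $b/4$ most followed CCs is among its $b$ worst. Ties in follower counts are broken by label. The interval is *light* at time $t$ if its hazard is at most $m^{-1/3}$.

**Lemma 4.** *Let $m\le n^4$ and $1\le T\le n$, and let $\mathcal B$ be a fixed family of disjoint intervals of length $4b$. Let $Z$ count those that are both light and separated at some time $1\le t\le T$. Then $b\,\mathbb EZ\le C(TL+|\mathcal B|)$.*

*Proof.* Condition on the internal randomness of the RS, the set of labels in each $B\in\mathcal B$, and the ranks of all other labels. We average over this information at the end. The orders $\omega_B$ within the intervals remain independent and uniform. Let $P$ be the joint law of these orders and the gains, indexed by label, up to time $T$.

For $B=(x,y]$, the values $s_x(t)$ and $s_y(t)$ can be computed from the gains before round $t$ without knowing any $\omega_{B'}$. The same is therefore true of whether $B$ is light at time $t$.

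*A reference process.* Under $Q$, the orders are again independent and uniform, and the same RS is run, extended arbitrarily to impossible histories. The gains in round $t$ are now independent Poisson variables with means $p_j(t)\hat S_j$, where
$$\hat S_j=\begin{cases}ms_x(t-1)+L&\text{if }j\in(x,y]\in\mathcal B\text{ and }(x,y]\text{ is light at time }t,\\ ms_j(t-1)+L&\text{otherwise.}\end{cases}$$
Thus $Q$ makes no use of $\omega_B$ while $B$ is light.

*The two processes are close.* Apply the chain rule, and use convexity to condition on the full past. By (2) and Lemma 3,
$$\mathrm{KL}(P\|Q)\le CTL+\mathbb E\sum_{t\le T}\sum_jp_j(t)\frac{(S_j(t-1)-\hat S_j)^2}{\hat S_j}.$$
Put $\theta=m^{-1/3}$. In a light interval we have $0\le s_x-s_j\le\theta s_x$. So the fraction is at most
$$2\,\frac{(S_j-ms_j-L)^2}{ms_j+L}+2m\theta^2\,\mathbf 1\{j\text{ is in an interval of }\mathcal B\text{ that is light at time }t\}.$$
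The first term is at most $CL$ on the event of Lemma 1, and it is always $O(n^8)$. Its total expected contribution is therefore at most $CTL$. By (1), the second term contributes at most $2m\theta^3=2$ per interval. Hence, on average,
$$\mathrm{KL}(P\|Q)\le CTL+2|\mathcal B|.$$

*Separation is unlikely under $Q$.* We can generate $Q$ by drawing $\omega_B$ just before the first round in which $B$ is not light, or after round $T$ if there is no such round. At that moment, the at most $T$ sets of most followed labels from the light period of $B$ are already fixed. Each avoids the worst $b$ ranks with probability at most $(3/4)^{b/4}\le e^{-b/16}$. Drawing the orders one at a time gives
$$\mathbb E_Qe^{bZ/32}\le(1+Te^{-b/32})^{|\mathcal B|}\le2 .$$
The lemma follows from the entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$, with $f=bZ/32$. ∎

**Theorem 1.** *Let $m\ge n$ and $1\le k\le n$. Under every count-based RS, w.h.p. the network is not top-$k$ fair at any time $1\le t\le\Phi/L^8$.*

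*Proof.* Let $T=\lfloor\Phi/L^8\rfloor$, and assume $T\ge1$. Then $\Phi>3$, which forces $k>m^{1/3}$. So $m\le n^3$ and $k\ge n^{1/3}$. Set $K=4\lfloor k/(4L)\rfloor$. Since $\Phi\le3k$, we have $T\le4K/L^7$.

*Good events.* A *scale* is a power of two $b$ with $L^2\le b\le K/L$. There are at most $L$ scales. At scale $b$, the *cells* are the intervals $(qb,(q+1)b]$ for integers $q\ge0$, and a *block* consists of four consecutive cells inside $[1,K]$. The blocks of one scale form four families, each consisting of disjoint intervals.

Let $Z_b$ count the blocks of scale $b$ that are both light and separated at some time in $[1,T]$. By Lemma 4,
$$\mathbb E\sum_bbZ_b\le C(TL^2+K/L^2)=o(K).$$
So w.h.p. $\sum_bbZ_b\le K/8$. Also, w.h.p. the first user's first recommendation has rank at least $K$, since this rank is uniform.

Assume these two events and those of Lemmas 1 and 2. Suppose that the network is top-$k$ fair at a time $T'\in[1,T]$. Then $a_K(T')=\max_{j\ge K}a_j(T')\ge1$. We derive a contradiction.

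*Choosing blocks.* For $i\in(K/4,K/2]$, let $v=a_i(T')$ and $I=\{j\le K:a_j(T')=v\}$. This set is an interval. Lemma 2 with $t=0$ gives $|I|<TL^2\le4K/L^5$. Take the smallest scale $b\ge|I|$, and *choose* the block $B$ of that scale whose second cell contains $i$. Then $I$ lies in the first three cells of $B$, so every CC in the last cell has fewer than $v$ followers up to time $T'$.

If $N_b$ distinct blocks are chosen at scale $b$, then
$$\sum_bbN_b\ge K/4.\tag{4}$$
For each chosen block, fix one $i$ that chose it, with its $I$ and $v$. Let $d_B\le T'$ be the last round in which a member of $B$ gains a follower, and put
$$t_B=d_B-\lfloor b/(2L^2)\rfloor.$$

We claim that $t_B\ge1$ and that at least $b/4$ members of $B$ have at least $v$ followers at time $t_B$. At the smallest scale, $t_B=d_B$, and the first cell supplies these members. At any other scale, $|I|>b/2$. Lemma 2, applied between times $\max(0,t_B)$ and $d_B$, then supplies them, and $v\ge1$ forces $t_B\ge1$. In particular, $B$ is separated at time $t_B$.

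*Few blocks can have large hazard at once.* Let $0<\theta\le1$, and suppose that $N$ chosen blocks of scale $b$ satisfy $h_B(t_B)>\theta$. We show that
$$Nb\le CTL^3/\theta.\tag{5}$$
Let $B=(x,y]$ be one of these blocks. A user who follows a member of $B$ in round $d_B$ is still open to $CC_x$ afterwards. So Lemma 1(a) gives $s_x(d_B)\ge n^{-15}$. At each of the at least $b/(2L^2)$ times $t\in[t_B,d_B]$, we therefore have
$$s_x(t)\ge n^{-15}\qquad\text{and}\qquad s_y(t)\le e^{-\theta}s_x(t).$$
At any given time, $s_j(t)$ is nonincreasing in $j$ and at most $1$. So at most $1+15L/\theta$ disjoint blocks can have both properties at that time. Summing over the four families and the $T$ times proves (5).

*The first term.* By (4), $\sum_bb(N_b-Z_b)\ge K/8$. A chosen block that is not counted by $Z_b$ is not light at time $t_B$. Applying (5) with $\theta=m^{-1/3}$ at every scale gives $K\le CTL^4m^{1/3}$. Thus
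$$T\ge ck/(L^5m^{1/3}).$$

*The second term.* By (4), some scale has $bN_b\ge K/(4L)$. Two chosen blocks of this scale have different values of $v$ unless their second cells are adjacent. So the $q$-th worst of them has $v\ge q/2$, and at least $N_b/2$ of them have $v\ge N_b/4$.

At time $t_B$, the follower counts in each such block sum to at least $bN_b/16\ge K/(64L)$. By Lemma 1(c), its hazard then exceeds $\theta=K/(200Lm)$. Now (5) gives $K/(8L)\le CTL^4m/K$. Thus
$$T\ge ck^2/(L^7m).$$

Together, the two bounds give $T\ge c(\Phi-1)/L^7>\Phi/L^8$, a contradiction. ∎

### 4.3 A Near-Optimal Recommender System

*Summary.* The RS first finds a CC that nobody will newly follow. Recommending this CC leaves the network unchanged, so the RS can use it to make all other exposures small. Lemma 5 then sorts the top $k$ CCs in batches, from worst to best, and raises each to a prescribed follower count. Theorem 2 supplies the initial rounds, and Corollary 1 determines the time to fairness.

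*Take-away.* In the range of Theorem 2, fairness to the best $m^{1/3}$ CCs costs only polylogarithmically many rounds. A polynomial cost appears only beyond that point. For the better half of the CCs and $m=n^\kappa$, with $\kappa>1$ fixed, we obtain the following.

| Users | Optimal number of rounds |
|---|---|
| $1<\kappa\le3/2$ | $n^{2-\kappa+o(1)}$ |
| $3/2\le\kappa\le3$ | $n^{1-\kappa/3+o(1)}$ |
| $\kappa\ge3$ | $n^{o(1)}$ |

In every row this is polynomially faster than absorption under UR, where a single user already waits $n$ rounds on average for $CC_1$.

**Lemma 5.** *Let $nL^{12}\le m\le n^4$ and $\sigma=L^{-4}$. Suppose that, w.h.p., after three rounds every CC has at most $Lm/n$ followers and the RS has identified*

- *a CC $z$ with $s_z(3)=0$, and*
- *a set $W_0$ that contains the best $k$ CCs and satisfies $s_j(3)\ge\sigma$ for all $j\in W_0$.*

*Then the RS can continue so that, w.h.p., after $O(L^9\Phi)$ rounds the network is strictly top-$k$ fair and everybody follows $CC_1$. CCs outside $W_0$ gain no further followers.*

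*Proof.* Nobody is open to $z$, and $z$ is worse than all of $W_0$. In each round, any probability not assigned below goes to $z$. Put
$$\eta=\frac1{20L^2},\qquad w_0=\frac{m^{1/3}}{L^4},\qquad F=\frac{Lm}n+L^4m^{2/3},\qquad w_1=\frac{\sigma m}{16(F+2kL^2)}.$$
The assumptions give $4\le w_1\le w_0$. We work on the event of Lemma 1. If a step cannot be carried out, the RS behaves arbitrarily.

We describe three operations and analyse them under the invariant
$$s_j\ge\sigma/2\quad\text{for every }j\text{ currently being operated on}.\tag{6}$$
We then show that the schedule maintains (6), so that the analysis holds by induction over the rounds.

*Probing a set $V$.* Let $w=\max(|V|,w_0)$. For two rounds, give each member of $V$ probability $\rho=\eta/w$. Then order $V$ by the gains in the second of these rounds.

Suppose $i<j$ are $d$ places apart in the true order of $V$. In the first round, $r_j=r_i-d\rho\le(1-d\rho)r_i$. So their predicted gains in the second round satisfy
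$$\mu_j\le(1-d\rho)\mu_i,\qquad\mu_i\ge\sigma m\rho/2\ge L .$$
By Lemma 1(b), the pair is ordered correctly if $d\rho\mu_i>C\sqrt{\mu_iL}$. For this it suffices that
$$d>C\sqrt{L^{11}w^3/m}.$$
If $|V|\le w_0$, the right side is $C/\sqrt L<1$, so the probe sorts $V$ exactly. Otherwise, since $|V|\le m/L^{12}$, the right side is at most $|V|/10$. In that case every CC is placed within $|V|/10$ of its true position in $V$.

*Splitting a set.* To find exactly the best $q$ members of $V$, probe $V$. If $|V|\le w_0$, we are done. Otherwise accept those placed at positions at most $q-|V|/10$, and reject those placed after $q+|V|/10$. At most $|V|/2$ remain undecided. Repeat on these, reducing $q$ by the number accepted. A split uses at most $L$ probes.

*Raising a batch.* Suppose $W\subseteq[1,k]$ is an interval with $|W|\le w_1$ whose members have at most $F$ followers. Suppose also that, for each $j\in W$, the RS knows which labels are better than $j$. It can then compute $s_j$. Give $j$ the target
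$$u_j=F+2(k+1-j)L^2.$$
In each round in which the deficit $D=u_j-a_j$ exceeds $L^2$, give $j$ probability $D/(2ms_j)$, with $s_j$ evaluated at the start of the round.

By Lemma 1(b), the gain lies in $[D/4,D]$. After $O(L)$ rounds, we therefore have $u_j-L^2\le a_j\le u_j$ for every $j\in W$. The deficits decrease geometrically, so the probability assigned to $W$, summed over all these rounds, is at most
$$\frac{4w_1(F+2kL^2)}{\sigma m}=\frac14 .$$

*The schedule.* First split $W_0$ to obtain the top $k$ CCs. Then process this set by the following recursion.

1. If the current set has at most $w_1$ members, probe it and raise it.
2. Otherwise, split it into halves. Process the worse half completely, and then the better half.

Finally, recommend $CC_1$ to everybody. All splits are exact, and the probe in step 1 is exact. So the RS has the knowledge that raising requires.

*The invariant.* Suppose $j$ is being operated on. Since round 3, CCs at least as good as $j$ have been recommended only in the initial split and in operations on recursive sets that contain $j$. This is because every other set processed so far consists of worse CCs. The recursion has depth at most $L$, so these operations comprise at most $L(L+1)+1$ probes and one raising. Their total probability is at most
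$$2\eta(L^2+L+1)+1/4\le1/2 .$$
Since $\prod(1-x_i)\ge1-\sum x_i$, this proves (6).

*Fairness.* Each CC takes part in at most $L^2+L+1$ probes. It gains at most $2m\eta/w_0$ followers per probing round, and hence at most $L^4m^{2/3}$ from all probes. So every CC has at most $F$ followers unless and until it is raised. The final ranges $[u_j-L^2,u_j]$ are disjoint, correctly ordered and above $F$. The last round increases only $a_1$.

*Time.* The recursion has $O(1+k/w_1)$ sets, each taking $O(L)$ rounds. Moreover,
$$k/w_1=O\big(L^5+L^8k/m^{1/3}+L^6k^2/m\big).$$
The total is $O(L^9\Phi)$, which is less than $n^2$, as Lemma 1 requires. ∎

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and let $m\ge nL^{12}$ and $1\le k\le(1-\varepsilon)n$. There is a count-based RS that, w.h.p., reaches within $O(L^9\Phi)$ rounds a strictly top-$k$ fair network in which everybody follows $CC_1$.*

*Proof.* Start with two UR rounds. Then
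$$X_j(2)\sim\mathrm{Bin}\Big(m,\frac{n-j}{n^2}\Big),\qquad a_j(2)\sim\mathrm{Bin}\Big(m,\frac{2n-j}{n^2}\Big),\qquad s_j(2)=\Big(1-\frac jn\Big)^2.\tag{7}$$
If $m>n^4$, Chernoff bounds show that the counts are strictly ordered, except with probability $2ne^{-cm/n^3}$. One round of ExtremePA then finishes the process.

Now let $m\le n^4$. By Lemma 1(b), all the estimates $\hat\jmath=n-n^2X_j(2)/m$ are within $Cn\sqrt{nL/m}=o(n)$ of the true ranks. Put
$$W_0=\{j:\hat\jmath\le(1-0.8\varepsilon)n\},\qquad V=\{j:(1-0.6\varepsilon)n\le\hat\jmath\le(1-0.4\varepsilon)n\}.$$
Let $z$ be any CC with estimate at least $(1-0.2\varepsilon)n$. Then $W_0$ contains the top $k$, and $|V|\ge\varepsilon n/10$. All of $W_0$ is better than all of $V$, and all of $V$ is better than $z$.

In round 3, recommend uniformly from $V$. This gives $s_z(3)=0$, while $s_j(3)=s_j(2)\ge\varepsilon^2/4\ge L^{-4}$ on $W_0$. All counts are $O(m/(\varepsilon n))$, and hence at most $Lm/n$. Lemma 5 applies. ∎

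**Corollary 1.** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $n$, all $m\ge nL^{12}$ and all $1\le k\le(1-\varepsilon)n$,*
$$L^{-8}\Phi\le T^*(n,m,k)\le L^{10}\Phi .$$
*The same bounds hold if the network must also be strictly top-$k$ fair and absorbing.*

*Proof.* Combine Theorems 1 and 2. ∎

Strict top-$k$ fairness requires at least $k(k-1)/2$ links, and a round creates at most $m$. So when also $m\le k^{3/2}$, the RS of Theorem 2 is optimal for strict fairness, up to logarithmic factors, among *all* RSs. This includes personalized ones that know the ranking in advance.

### 4.4 Fairness for All Content Creators

*Summary.* Theorem 3 shows that with $o(n^3)$ users no count-based RS is fair to everyone, at any time. Theorem 4 shows that the order $n^3$ is exact, with no logarithmic factor.

*Take-away.* The first round reveals nothing about quality, so the first two rounds are both blind. Under uniform exposure, the first round creates differences of about $\sqrt{m/n}$ between follower counts. After the second, only about $m/n^2$ users remain open to the worst few CCs. These users can repair the differences only if $m\gtrsim n^3$. The proof shows that non-uniform exposure does not help. In particular, with $n(n-1)$ users, the coordinated scheme of [6] is fair after two rounds, whereas every count-based RS w.h.p. fails forever.

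**Theorem 3.** *If $m/n^3\to0$, then under every count-based RS the probability that the network is fair at some time $t\ge1$ tends to $0$.*

*Proof.* Fix a large constant $\ell$, and let $J$ be the set of labels of the $\ell$ worst CCs. Everybody follows their first recommendation. Therefore the distributions and the recommendations of rounds 1 and 2, expressed in labels, are independent of the ranking. Let $M$ be the largest count in $J$ after round 1.

*Case $M=0$.* Let $j$ be the worst CC followed in round 1, and let $g=n-j\ge\ell$. Let $H$ be the maximal interval of CCs directly above $j$ that have no first-round follower. The ranks followed in round 1 form a uniform subset of their size. So, given $G=g+|H|$, the size $|H|$ is uniform on $\{0,\dots,G\}$.

Suppose $|H|\ge1$. Only the first-round followers of $CC_j$ can ever follow a member of $H$. Fairness at any time requires all of them to follow $CC_{j-1}$.

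Until one of these users is recommended a member of $H$, the process does not depend on the order within $H$. Consider the first such recommendation, breaking ties by user index. It is of $CC_{j-1}$ with probability $1/|H|$. Otherwise that user follows a better CC and can never follow $CC_{j-1}$.

So the probability that $M=0$ and the network is ever fair is at most
$$\sup_{G\ge\ell}\frac1{G+1}\sum_{h=0}^G\frac1{\max(h,1)}=O\Big(\frac{\ln\ell}{\ell}\Big).$$

*Case $M\ge1$.* Let $Y$ count the users whose first two recommendations both lie in $J$. No member of $J$ can gain more than $Y$ followers after round 1.

Since $J$ is a uniform $\ell$-set, Markov's inequality gives
$$M\le\ell^2m/n,\qquad p_J(1)\le1/2,\qquad p_J(2)\le\ell^2/n,$$
except with probability $2/\ell+2\ell/n$. Given round 1, $J$ and the second-round distribution, the mean of $Y$ is at most $\ell Mp_J(2)$. So the probability that these three bounds hold, $M\ge1$ and $Y>\sqrt M/100$ is at most $100\ell^4\sqrt{m/n^3}$.

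Let $O\subseteq J$ consist of the CCs with fewer than $M-\sqrt M/100$ followers after round 1. To show that $O$ is large, we use
$$\mathbb P(\mathrm{Bin}(N,q)=x)\le(\pi x)^{-1/2}\qquad(q\le1/2,\ x\ge1).\tag{8}$$
For $x\le N/2$, this follows by maximizing over $q$ and using Stirling's bounds. For $N/2<x\le N$, the probability is at most $\binom Nx2^{-N}\le\binom{2x}x4^{-x}$, which reduces to the previous case.

By (8), such a binomial lies in $[v-\sqrt v/100,\,v]$ with probability at most $0.6$, for every integer $v\ge1$. Indeed, for $v<10^4$ the interval contains one integer. For larger $v$ it contains at most $\sqrt v/50$ integers, all at least $0.99v$.

Now condition on $J$ and the first-round distribution, with $p_J(1)\le1/2$. Fix a label in $J$, condition on its first-round count $v\ge1$, and reveal the other counts in $J$ one at a time. Each is conditionally binomial with parameter at most $1/2$. So the probability that at least $4\ell/5-1$ of them lie in $[v-\sqrt v/100,v]$ is at most $e^{-c\ell}$. A union bound over the label attaining $M$ shows that $M\ge1$ and $|O|<\ell/5$ occur together with probability at most $\ell e^{-c\ell}$.

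Finally, suppose $Y\le\sqrt M/100$. Then every member of $O$ stays below $M$ forever. Fairness requires the first label in $J$ that attains $M$ to be better than all of $O$. The order within $J$ is still uniform given $J$ and the first two rounds of recommendations. So this has probability $1/(|O|+1)$.

Combining the cases, the probability of ever being fair is
$$O\Big(\frac{\ln\ell}\ell+\frac\ell n+\ell^4\sqrt{m/n^3}\Big).$$
Let $n\to\infty$ and then $\ell\to\infty$. ∎

**Theorem 4.** *If $m/n^3\to\infty$, there is a count-based RS that, w.h.p., reaches within $O(L^9)$ rounds a strictly fair network in which everybody follows $CC_1$.*

*Proof.* The case $m>n^4$ was handled in the proof of Theorem 2, so assume $m\le n^4$. Put
$$\lambda=m/n^3,\qquad\Delta=m/n^2=\lambda n,\qquad\ell_0=\lceil n/L^2\rceil.$$
Index the CCs from the bottom by $\ell=n-j$, and start with two UR rounds.

By (7), the second-round gain of CC $\ell$ has mean $\Delta\ell$. By Lemma 1(b), it is within $\Delta/3$ of this mean when $\ell\le\ell_0$, and it exceeds $\Delta\ell_0-\Delta/3$ when $\ell>\ell_0$. So the RS identifies the $\ell_0$ worst CCs in their exact order. It takes $z=CC_n$, for which $s_z=0$.

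The count of CC $\ell$ after two rounds has mean $\mu_\ell=m/n+\Delta\ell$ and variance at most $2\Delta n$. Put
$$e_\ell=\lambda^{-1/4}\Delta(\ell+1)^{2/3}.$$
By Chebyshev's inequality, all counts are within $e_\ell$ of $\mu_\ell$, except with probability
$$2\lambda^{-1/2}\sum_{\ell\ge0}(\ell+1)^{-4/3}=o(1).$$

For $1\le\ell<\ell_0$, let $D_\ell\in[0,2e_\ell]$ be the amount by which the count falls short of $\mu_\ell+e_\ell$. In round 3, give CC $\ell$ probability $D_\ell/(\Delta\ell^2)$, and give the remainder to $z$. This is possible because these probabilities sum to $O(\lambda^{-1/4})$.

By (7), the predicted gain is exactly $D_\ell$. By Lemma 1(b), the error is at most $C(\sqrt{\Delta n^{2/3}L}+L)<\Delta/3$. Consecutive values of $\mu_\ell+e_\ell$ differ by at least $\Delta$, and $CC_n$ has at most $\mu_0+e_0$ followers. So the $\ell_0$ worst CCs are now strictly ordered.

All counts are at most $Lm/n$. Let $W_0$ be the top $k=n-\ell_0$ CCs. Round 3 did not affect their values of $s_j$, so $s_j(3)\ge(\ell_0/n)^2\ge L^{-4}$ on $W_0$. Lemma 5 puts these CCs in strict order above all others, and it leaves the other counts unchanged. Since $\Phi=O(1)$, this takes $O(L^9)$ rounds. ∎

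## 5 Conclusion

The tension between speed and fairness observed in [1] has a precise form for count-based RSs. With at least $n\lceil\log_2n\rceil^{12}$ users and $k\le(1-\varepsilon)n$, fairness to the top $k$ CCs takes $1+k/m^{1/3}+k^2/m$ rounds, up to logarithmic factors. The term $k/m^{1/3}$ is the cost of learning the ranking from aggregate counts. The term $k^2/m$ is the cost of handing out enough followers to express that ranking, and accepting ties does not remove it. For the very worst CCs, the limiting resource is users: below the order $n^3$, the first two rounds cause unfairness that no later count-based recommendation can repair.

Our results are asymptotic, and we have not optimized the logarithmic factors. Determining these factors, and allowing users to make mistakes or to disagree about quality, are left open.
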